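# Model-free source seeking at a field-independent exponential rate: a planar unicycle design and a sharp threshold in higher dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a flat minimum obstructs exponential source seeking. In the plane it does not. We give one bounded-speed unicycle design that converges globally and exactly to the source of every continuous field with a single local minimum and connected sublevel sets. The exponential rate is assigned by the user, and the convergence estimate is the same for all such fields. The design uses continuous measurements of the field and a sinusoidal dither of decaying amplitude. It needs no degree, smoothness, convexity or position information. Small delays preserve exact convergence, while small noise and drift give practical convergence. In $\mathbb R^n$, we consider fields with Lipschitz derivatives of orders $1,\dots,k-1$ whose gradient is at least a constant times $|x-x^*|^{m-1}$ near the source. When the Lipschitz bound is large relative to this constant, a deterministic bounded-speed vehicle can converge exponentially on all such fields if and only if $(n-2)(m-k-1)\le k$. Beyond this threshold we find the optimal order of the settling time.

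**Keywords:** Source Seeking, Extremum Seeking, Unicycle, Exponential Convergence, Flat Minima, Model-free Optimization.

## 1. Introduction

Extremum seeking control (ESC) optimizes an objective function from its measured values (Ariyur and Krstić, 2003). In source seeking, the objective is a physical field and the decision variable is the position of a vehicle. A standard design turns a unicycle at a constant rate and modulates its forward velocity, so that the average motion follows the gradient (Zhang et al., 2007; Dürr et al., 2013). For quadratic fields, decaying dithers also give exact exponential convergence (Yilmaz et al., 2024).

Gradient flows slow down at flat minima. Palanikumar et al. (2025) addressed this with a unicycle design based on third-order Lie brackets. They obtained a practical exponential estimate for separable quartic fields and tested the design on a robot. They left open higher degrees, reduced oscillations and bounded update rates. Grushkovskaya and Eisa (2026a) treat costs of higher degree, and Grushkovskaya and Eisa (2026b) cover a finite range of degrees by exciting several brackets together. Abdelfattah et al. (2026) estimate an unknown even degree online, in discrete time. These bracket-based results require smoothness and structural conditions on higher derivatives. Their exponential estimates hold up to a residual error, at a rate that depends on the objective.

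**Motivation and Contribution.** We ask whether exponential source seeking needs any knowledge of how flat the field is. The answer depends on the dimension.

1. In the plane, one bounded-speed unicycle design converges exactly, with vanishing oscillations, on every continuous field with a single local minimum and connected sublevel sets (Theorem 1). Its rate and overshoot do not depend on the field. The key observation is that the trail of the dither cuts the plane into cells, and the lowest point of the trail borders the cell containing the source.
2. In higher dimensions a trail no longer separates space. For deterministic bounded-speed vehicles and the smooth fields of Assumption 2 (with $L/\beta$ large), we find the exact combinations of dimension, smoothness and flatness that permit exponential convergence (Theorem 2). For other combinations, every controller fails to converge exponentially on some fixed field with only one critical point.

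Several ingredients come from earlier work. Peak holding goes back to Draper and Li (1951), and our amplitude rule is the zooming strategy of Brockett and Liberzon (2000). Source seekers that alternate scanning and moving appear in Mayhew et al. (2007) and Wang and Sitaldin (2026). Trapping a minimum with separators is due to Llewellyn et al. (1989). The upper bound in Theorem 2 adapts the cut-and-flow method of Bubeck and Mikulincer (2020); see also Hollender and Zampetakis (2023), and Zhou et al. (2026) for higher smoothness. Hard functions built around a hidden path go back to Hirsch et al. (1989) and Vavasis (1993), with recent fixed-dimension lower bounds in arXiv:2612.42959 and arXiv:2612.44190. Those complexity results count evaluations, whereas a vehicle pays for distance.

## 2. Brief Background

We identify $\mathbb R^2$ with $\mathbb C$ and consider the unicycle

$$
\dot x=\mathrm v\,e^{i\theta}+d(t),\qquad \dot\theta=\omega,\qquad \hat J(t)=J\big(x(t-D(t))\big)+\nu(t). \tag{1}
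$$

The inputs are the forward velocity $\mathrm v$ and the angular velocity $\omega$. The measurement is $\hat J$. The drift $d$ is measurable, and the delay $D\ge0$ and noise $\nu$ are continuous. We choose axes so that $\theta(0)=0$, and set $x(t)=x(0)$ for $t<0$.

**Assumption 1.** The function $J:\mathbb R^2\to\mathbb R$ is continuous. It has a global minimizer $x^*$ and no other local minimizer, and every nonempty set $\{J<c\}$ is connected.

**Remark 1.** Connectedness is automatic if $J(x)\to\infty$ as $|x|\to\infty$, since each component of $\{J<c\}$ then contains a local minimizer. Thus Assumption 1 covers all the power-like functions of Palanikumar et al. (2025) defined on $\mathbb R^2$. It also covers $(x_2-x_1^2)^2+x_1^{100}$, the infinitely flat field $e^{-1/|x|}$, and their compositions with any homeomorphism of the plane.

## 3. Main Results: Proposed Design and Stability Analysis

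### 3.1 Proposed Design

Choose a turning rate $\Omega>0$, a speed limit $V\in(0,\infty]$, a contraction factor $q\in(0,1/2]$ and an initial amplitude $a_0>0$. Then fix

$$
\epsilon=\frac q{400},\qquad\text{an integer } N\ge\frac{17}{\epsilon},\qquad 0\le\underline a\le\min\Big\{a_0,\frac V{3N\Omega}\Big\}.
$$

The amplitude floor $\underline a$ is needed only against noise and drift. With $\varphi=N\theta+\pi/6$, define the closed curve

$$
\gamma(\theta)=\Big[2\sin\varphi-i\Big(1-\frac2N\cos\varphi\Big)\Big]e^{i\theta}.
$$

Then $\gamma'(\theta)=[1+2(N-1/N)\cos\varphi]e^{i\theta}$ and $|\gamma(\theta)-\gamma(0)|\le3.7$.

The controller works in cycles $j=0,1,\dots$. Cycle $j$ starts at time $t_j$, with $t_0=0$. It consists of two full turns at the rate $\omega=\Omega_j:=\min\{\Omega,V/(3Na_j)\}$.

**Sweep (first turn).** Apply

$$
\mathrm v=a_j\Omega_j\big[1+2(N-1/N)\cos(N\theta+\pi/6)\big]. \tag{2}
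$$

Record the first heading $\theta_j$ at which $\hat J$ attains its minimum over the turn. Put $\xi_j=\gamma(\theta_j)-\gamma(0)$.

**Move (second turn).** Apply

$$
\begin{cases}
\mathrm v=\dfrac{a_j\Omega_j}{\pi}\operatorname{Re}(\xi_je^{-i\theta}),\quad a_{j+1}=\max\{qa_j,\underline a\}, & \text{if } |\xi_j|\le 1/10\quad\text{(contraction)},\\[2mm]
\mathrm v=0,\quad a_{j+1}=2a_j, & \text{otherwise}\quad\text{(expansion)}.
\end{cases} \tag{3}
$$

Without drift, the sweep traces $x(t_j)+a_j(\gamma(\theta)-\gamma(0))$ and returns to its starting point. A contraction then displaces the vehicle by $a_j\xi_j$, along a path of length at most $0.13a_j$. The controller stores only an amplitude, a running minimum and a heading.

### 3.2 Stability Analysis

Let $R=\max\{a_0,80|x(0)-x^*|\}$. We measure the effect of noise of size $\delta$ by

$$
\mu(\delta)=\sup_{|p-x^*|\le4R}\operatorname{dist}\big(p,\ \{x^*\}\cup\{J<J(p)-2\delta\}\big).
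$$

Since $x^*$ is the only local minimizer, $\mu(0)=0$. By compactness, $\mu(\delta)\to0$ as $\delta\to0$. The admissible disturbances are those with

$$
|\nu|\le\delta,\qquad \mu(\delta)\le\frac{\epsilon\underline a}2,\qquad |d|\le\frac{\epsilon\Omega\underline a}{4\pi},\qquad D\le\frac{\epsilon}{4N\Omega}. \tag{4}
$$

**Theorem 1.** *Let Assumption 1 and (4) hold. For every $x(0)$, the closed loop (1)–(3) satisfies $|\mathrm v|\le V$, $0<\omega\le\Omega$, and*

$$
|x(t)-x^*|\le4R\,e^{-\lambda(t-T)_+}+4\underline a\qquad\text{for all } t\ge0, \tag{5}
$$

*where*

$$
\lambda=\frac\Omega{4\pi}\ln\frac1q,\qquad T=\frac{4\pi}\Omega\Big(1+\log_2\frac R{a_0}\Big)+\frac{36\pi NR}V .
$$

*In particular, take $\underline a=0$ when there is no noise or drift. Then $x-x^*$ and $\mathrm v$ tend to zero at the exponential rate $\lambda$, and the total distance travelled is at most $60NR$.*

We first show that the trail of a sweep is a barrier. We use the following fact (Maehara, 1984): in a rectangle, a path joining the left and right sides meets every path joining the top and bottom.

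**Lemma 1.** *Let $\tilde\gamma:[0,2\pi]\to\mathbb C$ be continuous with $|\tilde\gamma-\gamma|\le2\epsilon$. A path that avoids $\tilde\gamma$ and starts within $1/8$ of $\gamma(0)$ stays at distance less than $13\epsilon$ from its starting point.*

**Proof.** Suppose not, and stop the path when that distance first equals $13\epsilon$. Let $z$ be the midpoint of its two ends. The stopped path lies within $20\epsilon$ of $z$. Since $\epsilon\le1/800$ and $1.41\le|\gamma(0)|\le1.42$, we have $1.25\le|z|\le1.6$.

Two tangents to the unit circle pass through $z$. Their normals make angles $\pm\alpha$ with $z$, where $\cos\alpha=1/|z|$. Hence $\min\{\cos\alpha,\sin\alpha\}\ge0.6$, and every unit vector has a component of size at least $0.6$ along one of these normals. For the corresponding tangent, the two ends of the path lie on opposite sides, each at distance at least $3.9\epsilon$.

Write this tangent as $\{(\sigma-i)e^{i\bar\theta}:\sigma\in\mathbb R\}$ with $\bar\theta\in[0,2\pi]$, and use $\sigma$ as the longitudinal coordinate. At $z$ we have $|\sigma|=\sqrt{|z|^2-1}\le1.25$. Therefore $|\sigma|<1.3$ along the path.

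There is an interval $I\subset[0,2\pi]$, all within $2\pi/N$ of $\bar\theta$, on which $\sin\varphi$ runs between $-1$ and $1$. On $I$,

$$
\big|\gamma(\theta)-(2\sin\varphi-i)e^{i\bar\theta}\big|\le\frac{2+2\pi\sqrt5}N\le\epsilon .
$$

So $\tilde\gamma(I)$ stays in the strip of half-width $3\epsilon$ around the tangent, and joins $\sigma<-1.9$ to $\sigma>1.9$. The path crosses this strip inside $|\sigma|<1.3$. The two must meet, a contradiction. ∎

The next lemma says that a sweep measures the position of the source, with an accuracy that does not depend on $J$.

**Lemma 2.** *Suppose that $|x(t)-x^*|\le4R$ up to the end of sweep $j$, and let $\zeta_j=(x^*-x(t_j))/a_j$. If $\min\{|\xi_j|,|\zeta_j|\}\le1/10$, then $|\xi_j-\zeta_j|\le16\epsilon$.*

**Proof.** We have $a_j\ge\underline a$ and $a_j\Omega_j\ge\underline a\Omega$. By (4), the drift accumulated over cycle $j$ is at most $\epsilon a_j$. During the sweep and the preceding move, $|\dot x|\le4N\Omega a_j$. The delay therefore displaces the sensed point $x(t-D(t))$ by at most $\epsilon a_j$.

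Use the coordinate $\gamma(0)+(x-x(t_j))/a_j$. In it, the sensed point traces a curve $\tilde\gamma$ as in Lemma 1, and the source is at $\gamma(0)+\zeta_j$.

Let $p=\tilde\gamma(\theta_j)$ and $W=\{J<J(p)-2\delta\}$. Since $\theta_j$ minimizes the measurement, $W$ does not meet $\tilde\gamma$. By (4), there is a point $p'$ within $\epsilon$ of $p$ that is the source or belongs to $W$. It satisfies

$$
|p'-\gamma(0)-\xi_j|\le3\epsilon .
$$

If $p'$ is the source, we are done. Otherwise $W$ is open and connected, and contains both $p'$ and the source. These two points are then joined by a path avoiding $\tilde\gamma$. One of them is within $1/10+3\epsilon\le1/8$ of $\gamma(0)$. By Lemma 1, they are less than $13\epsilon$ apart. ∎

**Proof of Theorem 1.** The input bounds follow from the choice of $\Omega_j$. Put $\rho_j=|x(t_j)-x^*|$, and call cycle $j$ *locked* if $\rho_j\le a_j/20$. During cycle $j$,

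$$
|x(t)-x^*|\le\rho_j+(3.7+\epsilon)a_j. \tag{6}
$$

We show by induction that $a_j\le R$ and $\rho_j\le R/20$. This holds for $j=0$. If it holds up to $j$, then (6) makes Lemma 2 applicable up to cycle $j$, with two consequences.

- A locked cycle is a contraction, because $|\xi_j|\le1/20+16\epsilon\le1/10$.
- A contraction is followed by a locked cycle, because $\rho_{j+1}\le17\epsilon a_j\le a_{j+1}/20$.

If cycle $j$ is a contraction, the induction step follows. If it is an expansion, all earlier cycles were expansions, so $\rho_j\le\rho_0+\epsilon a_j$. As the cycle is not locked, $a_j<40\rho_0$. Hence $a_{j+1}\le R$ and $\rho_{j+1}\le\rho_0+\epsilon a_{j+1}\le R/20$, which completes the induction.

Thus there are $j_0\le\log_2(R/a_0)$ expansions, followed by contractions forever. By (6), throughout cycle $j$,

$$
|x(t)-x^*|\le4Rq^{(j-j_0)_+}+4\underline a. \tag{7}
$$

Cycle $j$ lasts at most $4\pi/\Omega+12\pi Na_j/V$, and the second term is needed only when $a_j>\underline a$. Those amplitudes sum to at most $3R$. Every $t$ in cycle $j$ therefore satisfies

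$$
t\le\frac{4\pi(j+1)}\Omega+\frac{36\pi NR}V,\qquad\text{so}\qquad j-j_0\ge\frac{\Omega}{4\pi}(t-T).
$$

Substitution in (7) gives (5). Finally, when $\underline a=0$, we have $|\mathrm v|\le3N\Omega a_j$ in cycle $j$, and the distance travelled is at most $(6\pi N+1)\sum_ja_j\le60NR$. ∎

### 3.3 Tuning Control Parameters

Any rate $\lambda$ can be assigned, for any $\Omega$, by choosing $q$ and then $N$. The angular velocity equals $\Omega$ except when the speed limit is active, and the dither frequency never exceeds $N\Omega$. The condition $N\ge6800/q$ has not been optimized, but the same $N$ works for every field.

The floor $\underline a$ sets the tolerance to noise and drift. Suppose that $|\nabla J|\ge\beta_1(J-J^*)^{1-1/m}$, with $J^*=J(x^*)$, as in Palanikumar et al. (2025). Steepest descent over a length $\ell$ either reaches $x^*$ or lowers $(J-J^*)^{1/m}$ by at least $\beta_1\ell/m$. Hence $\mu(\delta)\le(m/\beta_1)(2\delta)^{1/m}$, and for small $\delta$ a residual error of order $\delta^{1/m}$ is attainable. A slowly translating field is covered by (4), since its motion is a drift in the frame of the source.

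**Remark 2.** The proof uses every point of the trail. Sampled sensing is covered only when the interpolation error can be counted as noise in (4).

## 4. Main Results: The Threshold in Higher Dimensions

We now consider a vehicle in $\mathbb R^n$ with $|\dot x|\le1$ and $x(0)=0$. Fix integers $n,k\ge2$ and real numbers $m\ge2$ and $L,\beta>0$.

**Assumption 2.** The function $J\in C^{k-1}(\mathbb R^n)$ has $L$-Lipschitz derivatives of orders $1,\dots,k-1$. It has a global minimizer $x^*$ with $|x^*|\le1$, and

$$
|\nabla J(x)|\ge\beta\min\{1,|x-x^*|\}^{m-1}\qquad\text{for all }x. \tag{8}
$$

We write $\mathcal F$ for this class. Condition (8) limits the flatness to degree $m$, but allows different degrees in different directions.

A *controller* assigns a trajectory $x_J$ to each $J\in\mathcal F$. We require only causality: if $J'=J$ near $x_J([0,t])$, then $x_{J'}=x_J$ on $[0,t]$. Thus a controller is deterministic, but it may have unlimited memory and may measure its position and the derivatives of $J$.

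Let $T(\varepsilon)$ be the infimum of the times $T$ for which some controller ensures $|x_J(t)-x^*|\le\varepsilon$ for all $t\ge T$ and all $J\in\mathcal F$. Put

$$
\kappa=\frac{(n-2)(m-k-1)-k}{n+k-2}.
$$

**Theorem 2.**

*i) If $\kappa\le0$, a controller that knows the parameters of $\mathcal F$ and measures only values of $J$ achieves $|x(t)-x^*|\le C\exp(-\lambda t)$ on all of $\mathcal F$, for some $C,\lambda>0$. If $\kappa<0$, it reaches $x^*$ in bounded time.*

*ii) Let $\kappa>0$ and $L/\beta\ge\Lambda$, where $\Lambda$ is a sufficiently large constant depending only on $n$ and $k$. For every controller there is a field $J\in\mathcal F$ with*

$$
\limsup_{t\to\infty}\,t^{1/\kappa}|x_J(t)-x^*|>0 .
$$

*Moreover, $c\varepsilon^{-\kappa}\le T(\varepsilon)\le C\varepsilon^{-\kappa}$ for small $\varepsilon$, with $c,C>0$ depending only on the parameters of $\mathcal F$.*

**Remark 3.** For a Lipschitz gradient ($k=2$), the threshold is $(n-2)(m-3)\le2$. Quartic flatness then permits exponential convergence exactly for $n\le4$, and sextic flatness only for $n=2$. If $k\ge m-1$, exponential convergence is possible in every dimension, so there is no conflict with earlier results for $C^m$ costs.

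For $n\ge3$ and fixed $k$, we have $\kappa\to\infty$ as $m\to\infty$. Hence no deterministic bounded-speed controller guarantees any fixed polynomial rate for all degrees. In this sense Theorem 1 is specific to the plane.

Below, $c$ and $C$ denote positive constants that may change from line to line.

### 4.1 Proof of the Upper Bounds

By (8), every gradient descent line comes arbitrarily close to $x^*$. Integrating along it gives

$$
J(x)-J(x^*)\ge\int_0^{|x-x^*|}\beta\min\{1,\rho\}^{m-1}d\rho. \tag{9}
$$

We may assume $m\ge k$, since the class grows with $m$ and $\kappa=-1$ at $m=k$. Suppose that the vehicle is at $p$ and knows that $|p-x^*|\le r\le1$. The following stage halves $r$. Put $h=r^{(n+m-2)/(n+k-2)}\le r$.

*Scan.* Divide $p+[-2r,2r]^n$ into cubes of side $r/(2n)$, and let $\Sigma$ be the union of their boundaries. Visit a grid of spacing comparable to $h$ on every facet. This takes time at most $Cr^{n-1}h^{2-n}$. Piecewise tensor-product interpolation of degree $k-1$ recovers $J$ on $\Sigma$ within $Ch^k$, by Taylor's theorem. Move to a minimizer $p_1$ of the interpolant. Then $J(p_1)\le\min_\Sigma J+\Delta$, with a known $\Delta=Ch^k$.

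*Descend.* Put $g=\beta(r/2)^{m-1}$ and $\ell=g/(L\sqrt n)$. Test the $2n$ coordinate steps of length $\ell$, and take one that lowers $J$ by at least $\ell g/(2\sqrt n)$. Such a step exists whenever $|\nabla J|\ge g$. Repeat until no such step exists or $J<J(p_1)-\Delta$. This takes time at most $C(\Delta/g+\ell)$.

In the first case, (8) places the vehicle within $r/2$ of $x^*$. In the second case, the descent line from its position cannot meet $\Sigma$. The vehicle then shares a small cube with $x^*$, and is again within $r/2$ of it. The duration of the stage is at most

$$
C\big(r^{n-1}h^{2-n}+h^kr^{1-m}+r^{m-1}\big)\le Cr^{-\kappa}.
$$

Since $J(p_1)-J(x^*)\le Cr^2$, inequality (9) keeps the vehicle within $Cr^{2/m}$ of $x^*$ throughout the stage.

Now take $r=1,\frac12,\frac14,\dots$. The durations are bounded if $\kappa=0$ and summable if $\kappa<0$, which proves i). If $\kappa>0$, stopping once $r\le\varepsilon$ gives $T(\varepsilon)\le C\varepsilon^{-\kappa}$. ∎

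### 4.2 Fields with a Hidden Valley

The condition $\kappa>0$ implies $n\ge3$ and $m>k$. Write $x=(y,z)\in\mathbb R^{n-1}\times\mathbb R$, call $z$ the height, and let $Y$ be the closed unit ball of $\mathbb R^{n-1}$. A small constant $\vartheta=\vartheta(n)$ will be fixed in Lemma 4.

For small $w>0$, a *$w$-route* consists of the ray $E_0=\{0\}\times(-\infty,1]$ followed by finitely many edges $E_j=[p_{j-1},p_j]$, possibly none. Here $p_0=(0,1)$ and $p_j=(y_j,z_j)\in Y\times[1,3]$, and we require:

- **R1.** $|y_j-y_{j-1}|\ge\vartheta$, and for $j\ge2$ the vectors $y_j-y_{j-1}$ and $y_{j-2}-y_{j-1}$ make an angle of at least $\vartheta$.
- **R2.** $z_j-z_{j-1}\ge w^{n-2}$.
- **R3.** Nonadjacent edges, including $E_0$, are at distance at least $w$.

The last vertex, denoted by $e$, is the *end* of the route. Condition R2 allows us to dig a valley along the route without creating saddle points.

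**Lemma 3.** *There are constants $b\in(0,1)$ and $c,C>0$, depending only on $n$ and $k$, such that for small $w$ every $w$-route $P$ has a function $F_P\in C^{k-1}(\mathbb R^n)$ with the following properties.*

*a) $F_P=|x|^k$ for $|x|\ge6$, and $F_P=\mathrm{const}+|x-e|^k$ for $|x-e|\le bw$.*

*b) Its derivatives of orders $1,\dots,k-1$ are $C$-Lipschitz on $|x|\le7$.*

*c) $|\nabla F_P|\ge cw^{n+k-2}$ for $|x-e|\ge bw$.*

*d) Appending an edge to $P$ changes $F_P$ only within distance $w$ of that edge.*

**Proof.** We work in $|x|\le7$.

*Step 1: a tube around the route.* By R1 and R2, the angles at the corners are bounded below. In the plane of a corner, the route is therefore the graph of a bounded multiple of the absolute value. Replace the absolute value by a fixed smooth convex rounding, scaled so that the route changes only within $w/10$ of the vertex. Also prolong the last edge by $w/10$.

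The resulting curve $\Gamma$ has a unit tangent $\tau$ with vertical component $\tau_n\ge w^{n-2}/3$. By R3, the part of $\Gamma$ in any ball of radius $w/4$ belongs to a single rounded corner. Magnified by $1/w$, these corners form a compact family of smooth embedded curves.

Hence, if $s$ is a sufficiently small constant multiple of $w$, the nearest-point projection $\Pi$ onto $\Gamma$ is smooth within distance $2s$ of $\Gamma$, away from its tip. Its derivatives of order $j$ are $O(s^{1-j})$. Let $\sigma(x)$ be the arclength coordinate of $\Pi x$, with $\sigma(e)=0$. Then $\nabla\sigma=\alpha\tau$ with $1/2\le\alpha\le2$, and $\alpha=1$ on straight parts. Define

$$
u=\frac{|x-\Pi x|^2}{s^2}+\Big(\frac\sigma s\Big)_+^{k+1},\qquad U=\{u<1\},\qquad \psi=1-(1-u)^{k+1}\ \text{ in }U .
$$

*Step 2: the valley.* Let $\chi$ be smooth and nonincreasing, equal to $1$ for $z\le1/4$ and to $0$ for $z\ge1/2$. Put $B=z^2+c_0\chi(z)|y|^2$. For a small constant $c_0>0$, we have $\langle\nabla B,x\rangle\ge c|x|^2$.

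Put $A=-9-(\Pi x)_n$, so that $B-A\ge1$. Define $G=A+\psi(B-A)$ in $U$ and $G=B$ elsewhere. Then $G\in C^k$, and its derivatives of order $j\le k$ are $O(s^{-j})$. In $U$,

$$
\nabla G=\psi\nabla B-(1-\psi)\alpha\tau_n\tau+(B-A)\nabla\psi. \tag{10}
$$

At each point of $U$, either $\tau$ is vertical or $B=z^2$. Hence $\langle\nabla B,\tau\rangle=\tau_n\partial_zB$. Moreover, $\langle\nabla\psi,\tau\rangle\ge0$, with equality when $\sigma\le0$.

*Step 3: the gradient bound.* We claim that $|\nabla G|\ge cw^{n-2}$ when $|x-e|\ge s/4$. Outside $U$ we have $|x|\ge s$, so $|\nabla B|\ge cs$. This suffices because $n\ge3$.

Inside $U$ we have $|\nabla u|\ge u/s$. By (10), either $|\nabla G|\ge1$ or $u(1-u)^k\le Cs$. The second alternative leaves two cases.

- *The floor, where $u\le Cs$.* If $\sigma>0$, then $|x-e|<s/4$ for small $s$. If $\sigma\le0$, then (10) gives $\langle\nabla G,\tau\rangle\le-\tau_n/4$.
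- *The rim, where $1-\psi\le Cs^{1+1/k}$.* If $z\ge1/2$, then $\partial_zB\ge1$ and (10) gives $\langle\nabla G,\tau\rangle\ge\tau_n/2$. If $z<1/2$, then $|y|\ge s/2$ and $\nabla\psi$ is a nonnegative multiple of $(y,0)$. Thus $\langle\nabla B,\nabla\psi\rangle\ge0$, and $|\nabla G|\ge\psi|\nabla B|-2(1-\psi)\ge cs$.

This proves the claim.

*Step 4: two shells.* On $5\le|x|\le6$, the tube surrounds only the downward ray. There (10) gives $\langle\nabla G,x\rangle\ge\psi\langle\nabla B,x\rangle+(1-\psi)|z|\ge c$. The same lower bound $c$ holds outside the tube.

On $s/4\le|x-e|\le s/2$, the curve $\Gamma$ is straight. We have $u\le1/4$, $\psi\le(k+1)u$ and $\langle\nabla u,x-e\rangle\ge2u$. For small $s$, (10) gives

$$
\langle\nabla G,x-e\rangle\ge-(1-\psi)\tau_n\sigma+cu .
$$

If $\sigma\le-s/8$, the right side is at least $c\tau_ns$. Otherwise $u\ge c$, and the right side is bounded below by a positive constant. So on both shells the radial derivative of $G$ is at least $cw^{n-2}$.

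*Step 5: gluing.* Suppose that $f_0\le f_1$ on a spherical shell, and that $\phi$ is a radial cutoff increasing from $0$ to $1$. The radial derivative of $(1-\phi)f_0+\phi f_1$ is then at least the smaller of those of $f_0$ and $f_1$.

Apply this on the outer shell with $f_0=s^kG$ and $f_1=|x|^k$. Apply it on the inner shell with $f_0=|x-e|^k-Cs^k$ and $f_1=s^kG$. The resulting function satisfies a)–c), with $bw=s/4$. Property d) holds because every part of the construction is local. ∎

### 4.3 Extending the Valley Ahead of the Vehicle

**Lemma 4.** *There are $\vartheta,c>0$, depending only on $n\ge3$, such that the following holds for small $w$. Let each $w$-route $P$ be assigned a $1$-Lipschitz curve $x_P:[0,\infty)\to\mathbb R^n$ with $|x_P(0)|\ge7$. Suppose that appending an edge leaves the curve unchanged on $[0,t]$ whenever $x_P([0,t])$ is farther than $w$ from that edge. Then there are a route $P$, with end $e$, and a time $T\ge cw^{2-n}$ such that*

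$$
|x_P(T)-e|\ge\vartheta,\qquad |x_P(t)-e|>w\quad\text{for }0\le t\le T .
$$

**Proof.** Put $t_j=j\vartheta^2/4$ and $M=\lfloor c_1w^{2-n}\rfloor$, where $c_1$ is a small constant. Starting from $E_0$, we append $M$ edges. Each edge $E_j$ will be farther than $w$ from $x([0,t_j])$, so the past trajectory never changes. Let

$$
O_j=x([0,t_j])\cup E_0\cup\dots\cup E_{j-1}.
$$

This set is known before $y_j$ is chosen. Take increasing finite sets $S_j$, with $\#S_j\le C(j+1)/w$, such that every point of $O_j\cap\{|x|\le7\}$ is within $w$ of $S_j$.

*Choice of heights.* Let $\epsilon_0$ be a small constant. Set $z_{j+1}=z_j+H_j$, where $H_j$ is the first number $H$ in the list $w^{n-2},2w,4w,8w,\dots$ for which

$$
\#\{p\in S_j:\ z_j-2w\le p_n\le z_j+H+2w\}\le\epsilon_0w^{1-n}\max\{H,w\}. \tag{11}
$$

Choose $c_1$ so small that $\#S_j\le\epsilon_0w^{1-n}/8$ for $j\le M$. Then $H_j\le1/4$.

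If $H_j\ge2w$, minimality shows that the slab in (11) contains more than $\epsilon_0w^{1-n}H_j/2$ points of $S_j$. Each point lies in at most four such slabs, so these $H_j$ sum to at most $1$. The other increments sum to at most $(M+1)w^{n-2}\le1$. Thus all heights stay in $[1,3]$, and R2 holds.

*Most segments are free.* Take $y,y'$ independent and uniform in $Y$, and consider the segment from $(y,z_j)$ to $(y',z_{j+1})$, parametrized by $[0,1]$. Its length is at most $3$. If it comes within $2w$ of a point $p$, it is within $3w$ of $p$ for a set of parameters of measure at least $w/3$.

For a fixed parameter, the horizontal position has a uniformly bounded density. So the probability of being within $3w$ of $p$ is at most $Cw^{n-1}$. It vanishes outside a set of parameters of measure at most $\min\{1,6w/H_j\}$. By Fubini's theorem, the segment comes within $2w$ of $p$ with probability at most $Cw^{n-1}/\max\{H_j,w\}$.

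Only the points counted in (11) can be approached. Hence, for small $\epsilon_0$, the segment comes within $w$ of $O_j$ with probability at most $1/32$.

Call $y$ *$j$-good* if its segment is farther than $w$ from $O_j$ for at least $3/4$ of the points $y'\in Y$, by volume. By Markov's inequality, at least $7/8$ of $Y$ is $j$-good. The point $y_0=0$ is $0$-good, since $|x(0)|\ge7$.

*Choice of vertices.* Write $\bar x$ for the horizontal projection of $x$. Suppose that $y_j$ is $j$-good and, if $j\ge1$, that $|y_j-\bar x(t_j)|\ge\vartheta$. Run the vehicle with the current route until $t_{j+1}$. This determines $O_{j+1}$ and $z_{j+2}$. Choose $y_{j+1}$ so that:

1. The edge $E_{j+1}$ is farther than $w$ from $O_j$.
2. The point $y_{j+1}$ is $(j+1)$-good.
3. It is at distance at least $\vartheta$ from $y_j$ and from $\bar x(t_{j+1})$.
4. If $j\ge1$, the vector $y_{j+1}-y_j$ makes angles of at least $\vartheta$ with $y_{j-1}-y_j$ and with $\bar x(t_j)-y_j$.

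The first two conditions exclude at most $1/4+1/8$ of $Y$. Since $n-1\ge2$, the last two exclude at most $1/8$ for small $\vartheta$. So a choice exists, and it preserves R1, R3 and the induction hypothesis.

For $j\ge1$, condition 4 puts $E_{j+1}$ at distance at least $\vartheta\sin\vartheta>\vartheta^2/4+w$ from $x(t_j)$. The edge is therefore farther than $w$ from $x([t_j,t_{j+1}])$. For $j=0$, this follows from $|x(0)|\ge7$. Together with condition 1, this shows that the past trajectory is unchanged.

The route with $M$ edges and the time $T=t_M$ have the required properties. ∎

### 4.4 Proof of the Lower Bounds

Fix a controller and put $\eta=2^k\beta$. Let $f(\rho)=\rho^k$ on $[0,1]$, extended smoothly so that $f'\ge1$ on $[1,\infty)$ and $f$ is affine on $[2,\infty)$. Start with

$$
J_0=\eta f(|x-e_0|),\qquad |e_0|=\tfrac12,\qquad \rho_0=\tfrac14,\qquad T_0=0 .
$$

*Induction.* Suppose that $J_i=\mathrm{const}+\eta|x-e_i|^k$ on the closed ball $B_i$ of center $e_i$ and radius $\rho_i$. Suppose also that the vehicle, in the field $J_i$, has not met $B_i$ by time $T_i$. With a large constant $K$, choose

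$$
r_i\le\rho_i/7,\qquad w_i=Kr_i^{(m-k)/(n+k-2)} .
$$

Since $m>k$, taking $r_i$ small makes $w_i$ small enough for Lemmas 3 and 4 and ensures $bw_i\le\vartheta/2$. For each $w_i$-route $P$, replace $\eta|x-e_i|^k$ in $B_i$ by

$$
\eta r_i^kF_P\big((x-e_i)/r_i\big).
$$

We check below that all these fields belong to $\mathcal F$.

Divide lengths and times by $r_i$, with origins $e_i$ and $T_i$. By causality and Lemma 3d), the resulting trajectories satisfy the hypothesis of Lemma 4. The route given by that lemma defines $J_{i+1}$. Put $e_{i+1}=e_i+r_ie$ and $\rho_{i+1}=bw_ir_i$. We obtain a time $T_{i+1}$ by which the vehicle has not met $B_{i+1}$, with

$$
T_{i+1}\ge T_i+cr_iw_i^{2-n}\ge cr_i^{-\kappa},\qquad |x(T_{i+1})-e_{i+1}|\ge\vartheta r_i. \tag{12}
$$

*Membership in $\mathcal F$.* By Lemma 3b), the derivatives of orders $1,\dots,k-1$ of all these fields are $C\eta$-Lipschitz, with $C=C(n,k)$. This determines $\Lambda$. The fields $J_i$ change only inside nested balls shrinking to a point, so they converge to a field with the same Lipschitz bounds.

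Let $J$ be this limit or any intermediate field, and let $x^*$ be the corresponding limiting or innermost center. Consider a point $x\notin B_{i+1}$ with $|x-e_i|\le6r_i$, for a stage $i$ that has been inserted. Then $|x-x^*|\le12r_i$, and Lemma 3c) gives

$$
|\nabla J(x)|\ge c\eta r_i^{k-1}w_i^{n+k-2}=c\eta K^{n+k-2}r_i^{m-1}\ge\beta(12r_i)^{m-1}
$$

for large $K$. At every other point $x\ne x^*$, the field has the form $\mathrm{const}+\eta f(|x-e_i|)$ for some $i$, with $|x-x^*|\le2|x-e_i|$. Hence

$$
|\nabla J(x)|\ge\eta\min\{1,|x-e_i|\}^{k-1}\ge\beta\min\{1,|x-x^*|\}^{m-1}.
$$

Thus (8) holds. Since $J$ tends to infinity at infinity, its only critical point $x^*$ is its global minimizer. Also $|x^*|\le3/4$, so $J\in\mathcal F$.

*Conclusion.* The limit field agrees with $J_{i+1}$ outside $B_{i+1}$, so it produces the same trajectory up to $T_{i+1}$. Since $x^*\in B_{i+1}$, (12) gives

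$$
|x_J(T_{i+1})-x^*|\ge\frac{\vartheta r_i}2\ge c\,T_{i+1}^{-1/\kappa}.
$$

As $T_i\to\infty$, this proves the first assertion of ii). For small $\varepsilon$, choosing $r_0=4\varepsilon/\vartheta$ leaves an error of at least $2\varepsilon$ at the time $T_1\ge c\varepsilon^{-\kappa}$. Hence $T(\varepsilon)\ge c\varepsilon^{-\kappa}$. ∎

## 5. Conclusion and future work

For continuous planar fields satisfying Assumption 1, a single unicycle design achieves an assigned exponential rate with bounded speed and vanishing oscillations, without any information about the degree. For the smooth classes of Assumption 2 with $L/\beta$ large, deterministic exponential source seeking at bounded speed is possible exactly when $(n-2)(m-k-1)\le k$.

These results are theoretical. The sufficient dither ratio $N$ is large and the admissible delay is small, so an implementation on a small robot will need more efficient sweep patterns. The lower bound concerns deterministic controllers, and we have not determined the threshold for randomized ones.

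## References

Abdelfattah, H., Grushkovskaya, V., and Eisa, S.A. (2026). A non-commutative map approach to zeroth-order optimization with exponential convergence for higher-order nonquadratic objectives. arXiv:2612.44027.

Ariyur, K.B. and Krstić, M. (2003). *Real-Time Optimization by Extremum-Seeking Control*. Wiley.

Brockett, R.W. and Liberzon, D. (2000). Quantized feedback stabilization of linear systems. *IEEE Transactions on Automatic Control*, 45.

Bubeck, S. and Mikulincer, D. (2020). How to trap a gradient flow. arXiv:2001.02968.

*Deterministic query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle.* arXiv:2612.44190.

Draper, C.S. and Li, Y.T. (1951). *Principles of Optimalizing Control Systems and an Application to the Internal Combustion Engine*. ASME.

Dürr, H.B., Stanković, M.S., Ebenbauer, C., and Johansson, K.H. (2013). Lie bracket approximation of extremum seeking systems. *Automatica*, 49.

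*Finding stationary points in fixed dimension: the optimality of gradient descent and the power of randomization.* arXiv:2612.42959.

Grushkovskaya, V. and Eisa, S.A. (2026a). Extremum seeking with exponential convergence via high-order Lie bracket approximations. arXiv:2605.23029.

Grushkovskaya, V. and Eisa, S.A. (2026b). Combining exponential and polynomial convergence rates for accelerated extremum seeking: a high-order Lie bracket approach. arXiv:2610.27239.

Hirsch, M.D., Papadimitriou, C.H., and Vavasis, S.A. (1989). Exponential lower bounds for finding Brouwer fixed points. *Journal of Complexity*, 5.

Hollender, A. and Zampetakis, M. (2023). The computational complexity of finding stationary points in non-convex optimization. arXiv:2310.09157.

Llewellyn, D.C., Tovey, C., and Trick, M. (1989). Local optimization on graphs. *Discrete Applied Mathematics*, 23.

Maehara, R. (1984). The Jordan curve theorem via the Brouwer fixed point theorem. *American Mathematical Monthly*, 91.

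Mayhew, C.G., Sanfelice, R.G., and Teel, A.R. (2007). Robust source-seeking hybrid controllers for autonomous vehicles. *American Control Conference*.

Palanikumar, R., Elgohary, A.A., Grushkovskaya, V., and Eisa, S.A. (2025). Model-free source seeking of exponentially convergent unicycle: theoretical and robotic experimental results. arXiv:2511.00752.

Vavasis, S.A. (1993). Black-box complexity of local minimization. *SIAM Journal on Optimization*, 3.

Wang, B. and Sitaldin, I. (2026). Partial-scan-and-move source seeking for mobile robots. arXiv:2609.23786.

Yilmaz, C.T., Diagne, M., and Krstić, M. (2024). Asymptotic, exponential, and prescribed-time unbiasing in seeking of time-varying extrema. arXiv:2403.16294.

Zhang, C., Arnold, D., Ghods, N., Siranosian, A., and Krstić, M. (2007). Source seeking with non-holonomic unicycle without position measurement and with tuning of forward velocity. *Systems & Control Letters*, 56.

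Zhou, H., Sugiyama, M., and Suzuki, T. (2026). Finding stationary points under higher-order smoothness: trapping algorithms and first-order lower bounds. arXiv:2610.02791.
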